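# Betting in Hindsight: A Finite-Sample Wilks Theorem for Independent Data with Unequal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent confidence intervals for a bounded mean are valid at every sample size and asymptotically as narrow as the normal interval. They require the observations to share one mean. The inequalities of Hoeffding and Bernstein require only independence, but their intervals are wider by a constant factor. We remove this trade-off. Given independent nonnegative observations with arbitrary distributions, delete the largest and append two zeros. Let $W^*$ be the wealth of the best constant bet in hindsight against the average mean. We prove that $\mathbb P\{2\log W^*\ge z^2\}\le 1-\Phi(z)$ for every sample size and every $z>0$. Thus, after this change to the sample, the limit law of the empirical likelihood ratio is a finite-sample bound with no constant factor and no remainder. We obtain a tuning-free confidence interval of optimal asymptotic width under independence alone, and an empirical Bernstein inequality with the exact Gaussian tail.

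## 1 Introduction

Let $X_1,\dots,X_n$ be independent random variables in $[0,1]$, and let $\mu=\frac1n\sum_i\mathbb E[X_i]$. We look for statistics $l_n$ and $u_n$, as close together as possible, with

$$\mathbb P\{l_n>\mu\}\le\delta/2\quad\text{and}\quad\mathbb P\{u_n<\mu\}\le\delta/2. \tag{1}$$

The means $\mathbb E[X_i]$ may differ. This is the setting of Hoeffding's inequality [9]. It arises whenever the units are fixed and the randomness comes from the design. Examples are a randomized experiment with unit-specific treatment effects, a survey with one draw per stratum, and a randomized model evaluated on a fixed benchmark.

Write $\bar\Phi=1-\Phi$ for the standard normal tail, and define $z_\delta$ by $\bar\Phi(z_\delta)=\delta$. Exponential inequalities put each endpoint at least about $\sqrt{2\log(2/\delta)}$ standard errors from the sample mean, while the normal approximation uses $z_{\delta/2}$. At 95% confidence these numbers are 2.72 and 1.96, so the guarantee nearly doubles the required sample size.

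For i.i.d. data, Voráček and Orabona [21] showed in experiments that adaptive betting recovers most of this loss. Later work proved that all of it can be recovered [12, 15, 16, 24]. These gains rely on a common mean, and we show that this assumption can be dropped.

**Contributions.** Our main result, Theorem 3, is a finite-sample version of Owen's nonparametric Wilks theorem [17] for a scalar mean. It holds for arbitrary independent nonnegative variables. In betting terms, the bettor chooses the bet after seeing the data, gives up the best round, and concedes two losing rounds. In exchange, the target wealth falls from $1/\delta$ to $\exp(z_\delta^2/2)$, which is from 40 to 6.83 when $\delta=0.025$.

One consequence is that, for all independent $X_i\in[0,1]$ with sample mean $\bar X$ and all $z>0$,

$$\mathbb P\left\{\sum_{i=1}^n(X_i-\mathbb E[X_i])>z\sqrt{\sum_{i=1}^n(X_i-\bar X)^2+2}+\frac{z^2}2+2\right\}\le\bar\Phi(z). \tag{2}$$

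The right-hand side cannot be lowered for any $z$. We also show that no method can reach the normal endpoints if independence is weakened to martingale dependence with varying conditional means.

## 2 Related Work

For unequal means, the standard tools are Hoeffding's inequality and the empirical Bernstein bound of Maurer and Pontil [13, Theorem 11]. Howard et al. [10] also allow dependence. Talagrand [19] and Bentkus [3] recovered the polynomial factor missing from exponential bounds, up to multiplicative constants and with given variance bounds. For binary data, Hoeffding [8] found the extremal distributions, and Mattner and Tasto [11] derived optimal one-sided intervals.

For a common mean, Waudby-Smith and Ramdas [23] developed betting intervals, and STaR-Bets [21] improved them by recomputing the bet from the remaining target. The normal width is attained by the corrected Gaussian approximations of Romano and Wolf [18] and Austern and Mackey [2]. It is also attained by Gaussian-efficient betting [12], by the leave-one-out methods of Zhu and Duchi [24] and Orabona [16], and by Gaffke's interval [6]. Vlassis and Thomas [20] proved the validity of Gaffke's interval, and Ming et al. [15] proved its efficiency. All these results assume a common mean, or a null hypothesis that bounds every individual mean.

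The best wealth in hindsight is the reciprocal of a one-sided empirical likelihood ratio. Wang and Zhao [22] conjectured that it exceeds $e^{z^2/2}$ with probability at most $e^{-z^2/2}$. This was proved in [14, 24] under a bound on every individual conditional mean. Theorem 3 constrains only the average mean, and it replaces $e^{-z^2/2}$ by $\bar\Phi(z)$ after modifying the sample. For i.i.d. Bernoulli data, its one-zero version is the upper tail bound of Zubkov and Serov [25]. Pseudo-observations have also been added to empirical likelihood for computational and asymptotic purposes [4].

The closest proof technique is that of Zhu and Duchi [24], who compare integrals of the leave-one-out wealth over negative and positive bets. We read these integrals as flows of probability across the boundary of the rejection region. Our main new step is to construct two such flows that remain comparable when the means differ. The reduction to two-point variables is classical and is also used in [20]. The signed-root substitution in Lemma 8 follows the treatment of beta and binomial tails in [1, 25].

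## 3 A Game with Unequal Coins

We toss $n$ independent coins with unknown and possibly different biases, and record $X_i=1$ for heads. We wish to refute the claim that the average bias is $m$. A bet $\ell\in[0,1/m)$ multiplies our wealth by $1+\ell(X_i-m)$. In each scenario below the claim is true, so we should win with probability at most $\delta$.

**Scenario 1, a constant bet.** The expected final wealth is $\prod_i(1+\ell(\mathbb E[X_i]-m))$, which is at most 1 by the AM–GM inequality. Hence the target $1/\delta$ is safe.

**Scenario 2, adaptive bets.** Let the first $n/2$ coins always land heads and the rest always land tails, so that $m=1/2$. When log-wealth $G$ is still missing, STaR-Bets bets at least $\min\{1,\sqrt{2G/n}\}$. Each head then lowers $\sqrt G$ by at least a constant times $n^{-1/2}$. For large $n$, the target is reached during the first half with probability one. The i.i.d. guarantee of [21] therefore does not extend to unequal means.

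**Scenario 3, the binomial test.** Let $n\ge2$, let one coin have bias $p$, and let the others always land tails. After one head, the Clopper–Pearson lower bound is $c=1-(1-\delta)^{1/n}>\delta/n$. If $\delta<p<nc$, this bound exceeds $m=p/n$ with probability $p>\delta$; see [11]. The same example applies to every method that reduces to the binomial test on binary data, including Gaffke's.

These scenarios suggest keeping the bet constant. The improvement must then come from choosing the bet later and from lowering the target.

## 4 Testing by Betting in Hindsight

**Definition 1 (Hindsight wealth).** For a finite list $x$ of nonnegative numbers and $m>0$, let

$$W^*(m;x)=\sup_{0\le\theta<1}\ \prod_i\Big(1+\theta\Big(\frac{x_i}m-1\Big)\Big).$$

Here $\theta=\ell m$ is the fraction of wealth at risk. The logarithm of the product is concave in $\theta$, and $W^*$ is nonincreasing in $m$.

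From now on, the $X_i$ are independent, nonnegative and integrable, with average mean $\mu>0$. Put

$$Y_i=X_i/\mu-1\ge-1,\qquad \nu_i=\mathbb E[Y_i],\qquad\text{so that}\quad\sum_i\nu_i=0 .$$

**Reduction to coins.** Every integrable law $P$ with mean $\nu$ is a mixture of laws with mean $\nu$ on at most two points. To obtain the mixture, keep the atom at $\nu$, and draw pairs $a<\nu<b$ with weight proportional to $(b-a)P(da)P(db)$. We apply this independently to each $Y_i$ and condition on the pairs. It thus suffices to prove our probability bounds when each $Y_i$ is constant or takes two values $a_i<\nu_i<b_i$, with $a_i\ge-1$.

A set $A$ of outcomes is *increasing* if changing a coordinate from $a_j$ to $b_j$ never takes an outcome out of $A$. A *boundary edge* $e=(j,y_{-j})$ consists of a nonconstant coordinate $j$ and values of the other coordinates, such that the outcome is in $A$ when $y_j=b_j$ and outside $A$ when $y_j=a_j$. We use the following form of the Margulis–Russo formula [7, Section 2.4].

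**Lemma 1.** Let $Q_t=\prod_iQ^i_t$ be product laws on the outcomes, with $q_i(t)=Q_t^i(b_i)$ locally Lipschitz. If $A$ is increasing, then for almost every $t$,

$$\frac d{dt}Q_t(A)=\sum_{e=(j,y_{-j})}\dot q_j(t)\prod_{i\ne j}Q_t^i(y_i),$$

where the sum is over the boundary edges of $A$.

*Proof.* The probability $Q_t(A)$ is affine in each $q_j$. Its slope is the probability that $(j,y_{-j})$ is a boundary edge. Apply the chain rule. ∎

### 4.1 Hindsight Costs Nothing

As a first use of the lemma, we extend the Wang–Zhao inequality to unequal means.

**Proposition 2.** For every $\delta\in(0,1)$, we have $\mathbb P\{W^*(\mu;X)\ge1/\delta\}\le\delta$.

*Proof.* Reduce to coins, and let $P$ be the law of $Y$. For $\theta\in[0,1)$, put $W_\theta(y)=\prod_i(1+\theta y_i)$, and let $Q_\theta$ be the product law proportional to $W_\theta P$. Its normalizing constant is $\prod_i(1+\theta\nu_i)\le1$, so $Q_\theta\ge W_\theta P$. Each $Q^i_\theta(b_i)$ increases with $\theta$.

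Fix $\delta'\in(\delta,1)$. The set $A_\theta=\{y:\max_{\theta'\le\theta}W_{\theta'}(y)\ge1/\delta'\}$ is increasing, and it changes at finitely many values of $\theta$. Between these values, $Q_\theta(A_\theta)$ is nondecreasing by Lemma 1. An outcome $y$ that joins at $\theta$ adds $Q_\theta(y)\ge P(y)/\delta'$. Since $Q_\theta(A_\theta)\le1$, we get $P(\bigcup_\theta A_\theta)\le\delta'$. This union contains the event in the statement. Let $\delta'\downarrow\delta$. ∎

## 5 The Hindsight-Bets Algorithm

We first explain informally why the target can be lowered. Let $A$ be the rejection region, and run the laws $Q_\theta$ from the last proof in both directions. Negative bets push all the mass $P(A)$ out of $A$. Positive bets push at most $1-P(A)$ into it. By Lemma 1, both flows cross the same boundary edges.

With a common mean, the flow across an edge is proportional to the wealth earned on the other $n-1$ rounds. This wealth is approximately $\exp(\theta s-\theta^2v/2)$, where $s$ and $v$ are the sum and the sum of squares of those $y_i$. Its maximum is $e^{\zeta^2/2}$, with $\zeta=s/\sqrt v$. The ratio of the outward flow to the inward flow is

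$$\frac{\int_{-\infty}^0e^{\theta s-\theta^2v/2}\,d\theta}{\int_0^\infty e^{\theta s-\theta^2v/2}\,d\theta}=\frac{\bar\Phi(\zeta)}{\Phi(\zeta)}.$$

If $\zeta\ge z$ on every boundary edge, summing over the edges gives $P(A)\le\bar\Phi(z)$. Deleting the largest observation ensures this condition, whichever round the edge omits.

Unequal means multiply the flow by roughly $\exp(\theta^2\sum_i\nu_i^2/2)$. This factor is even and grows with $|\theta|$, so it lowers the ratio. The two appended zeros allow us to replace all these approximations by inequalities.

For $k\ge1$, let $X^{[k]}$ be the list obtained from $X$ by deleting one largest entry and appending $k$ zeros.

> **Algorithm 1: Hindsight-Bets**
>
> **Input:** $X_1,\dots,X_n\in[0,1]$ and $\delta\in(0,1)$.
>
> 1. Set $z=z_{\delta/2}$.
> 2. Set $l_n=\sup\{m>0: W^*(m;X^{[2]})\ge e^{z^2/2}\}$, with $\sup\emptyset=0$.
> 3. Apply step 2 to $(1-X_1,\dots,1-X_n)$, and let $u_n$ be one minus the result.
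>
> **Output:** $[l_n,u_n]$.

Step 2 is a bisection in $m$, with a one-dimensional concave maximization at each candidate. The output is deterministic and does not depend on the order of the data.

**Theorem 3.** Let $X_1,\dots,X_n$ be independent nonnegative random variables with $\mu=\frac1n\sum_i\mathbb E[X_i]\in(0,\infty)$. For every $z>0$,

$$\mathbb P\left\{2\log W^*(\mu;X^{[2]})\ge z^2\right\}\le\bar\Phi(z).$$

If all the means are equal, the same bound holds with $X^{[1]}$ in place of $X^{[2]}$.

We prove the theorem in Appendix A. The next corollary and Proposition 6 are proved in Appendix B.

**Corollary 4.** Algorithm 1 satisfies (1) for all independent $X_i\in[0,1]$. Let $\tilde\mu$ and $\tilde V$ be the average and the centered sum of squares of $X^{[2]}$, and let $V=\sum_i(X_i-\bar X)^2$. On every sample,

$$l_n\ \ge\ \tilde\mu-\frac{z\sqrt{\tilde V}+\tilde\mu z^2/2}{n+1}\ \ge\ \bar X-\frac{z\sqrt{V+2}+z^2/2+2}{n}. \tag{3}$$

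In particular, (2) holds.

For i.i.d. data with variance $\sigma^2>0$, (3) gives $\limsup_n\sqrt n(u_n-l_n)\le2z_{\delta/2}\sigma$ almost surely. This constant is optimal even among intervals that need only be valid for i.i.d. data [18, Theorem 2.1]. Protection against unequal means is therefore free to first order. When the means do differ, their spread contributes to $V$, just as it does in the usual normal interval.

**Remark 5 (Sharpness).** By the central limit theorem, the probability in (2) tends to $\bar\Phi(z)$ for nondegenerate i.i.d. data. Together with (3), this shows that $\bar\Phi(z)$ is the exact supremum in Theorem 3 over sample sizes and distributions. Both changes to the sample are necessary, even for i.i.d. coins.

- Suppose that we append $k$ zeros and delete nothing. For large $z$, toss one coin of bias $\mu=2^{-k-1}e^{-z^2/2}$. After a head, the bet $\theta=1/2$ reaches $e^{z^2/2}$. This happens with probability $\mu>\bar\Phi(z)$.
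- Suppose that we delete $j$ observations and append nothing. Toss $n$ coins of bias $\mu=e^{-z^2/(2(n-j))}$. A run of $n$ heads reaches the target, and its probability tends to $e^{-z^2/2}>\bar\Phi(z)$.

So for a common mean, one deletion and one zero is the smallest modification of this kind.

As an application, consider an experiment on $n$ pairs of units with fixed potential outcomes in $[0,1]$. An independent fair coin selects the treated unit in each pair. If $\Delta_i$ is the observed treated-minus-control difference, put $X_i=(1+\Delta_i)/2$. Then $2\mu-1$ is the average treatment effect over the $2n$ units, and $[2l_n-1,2u_n-1]$ covers it with probability at least $1-\delta$. No model for the individual effects is needed. Likewise, any parameter defined by a scalar equation $\sum_i\mathbb E[g_i(Z_i,\beta)]=0$, with independent $Z_i$ and $|g_i|\le1$, can be tested using $X_i=(1+g_i(Z_i,\beta))/2$.

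Finally, independence cannot be replaced by the martingale condition under which the Azuma–Hoeffding inequality holds.

**Proposition 6.** Let $\delta\in(0,1)$. Suppose that statistics $l_n=l_n(X_1,\dots,X_n)$ satisfy

$$\mathbb P\Big\{l_n>\frac1n\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]\Big\}\le\delta$$

for every filtration and every adapted sequence in $[0,1]$. If $2\sqrt n(\bar X-l_n)\to c$ in probability for fair coin tosses, then $c\ge z_{\delta/2}>z_\delta$.

## 6 Numerical Comparison

The table compares lower bounds at one-sided level $0.025$, on a sample in which half the values are $0.3$ and half are $0.7$. Each entry is the distance from the sample mean to the bound, evaluated from a formula rather than simulated. For Hindsight-Bets we use the first inequality in (3). The first three methods are valid for unequal means.

| $n$ | Hoeffding | Maurer–Pontil | Hindsight-Bets | Normal approximation (no guarantee) |
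|---|---|---|---|---|
| 100 | 0.136 | 0.163 | ≤ 0.063 | 0.039 |
| 1,000 | 0.0429 | 0.0290 | ≤ 0.0147 | 0.0124 |
| 10,000 | 0.01358 | 0.00694 | ≤ 0.00414 | 0.00392 |

When a common mean is known to hold, the intervals of [6, 16] may be shorter than ours in small samples.

**Conclusions.** After one deletion and two appended zeros, the best constant bet in hindsight obeys the Gaussian tail bound at every sample size, for all independent nonnegative data. This gives the normal width under the assumptions of Hoeffding's inequality. We do not know whether one zero suffices for unequal means. Our proof uses the order on the real line, and it leaves open the analogous chi-squared bound for vector means.

## References

[1] D. Alfers and H. Dinges. A normal approximation for beta and gamma tail probabilities. *Z. Wahrsch. Verw. Gebiete*, 1984.

[2] M. Austern and L. Mackey. Efficient concentration with Gaussian approximation. arXiv:2208.09922.

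[3] V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.*, 2004.

[4] J. Chen, A. M. Variyath and B. Abraham. Adjusted empirical likelihood and its properties. *J. Comput. Graph. Statist.*, 2008.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.

[6] N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*, 2005.

[7] G. Grimmett. *Percolation*, 2nd ed. Springer, 1999.

[8] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1956.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[10] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.

[11] L. Mattner and C. Tasto. Confidence intervals for average success probabilities. *Probab. Math. Statist.*, 2015.

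[12] D. Martinez-Taboada and A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

[13] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[14] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329.

[15] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

[16] F. Orabona. Leave-one-out testing by betting. arXiv:2612.40567.

[17] A. B. Owen. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 1988.

[18] J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 2000.

[19] M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 1995.

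[20] N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

[21] V. Voráček and F. Orabona. STaR-Bets: Sequential target-recalculating bets for tighter confidence intervals. *NeurIPS*, 2025.

[22] W. Wang and L. H. Zhao. Nonparametric tests for the mean of a non-negative population. *J. Statist. Plann. Inference*, 2003.

[23] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 2024.

[24] Y. Zhu and J. C. Duchi. Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.

[25] A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.*, 2013.

## Appendix A. Proof of Theorem 3

We first construct the two flows for a single coin, and then prove an integral inequality for the wealth. Throughout this appendix, $t\ge0$ and

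$$\theta=1-e^{-t}.$$

Thus $\theta\le t$ and $\dot\theta=e^{-t}$, where a dot denotes $d/dt$.

**Proposition 7.** Let $P$ be a law on $\{a,b\}$ with mean $\nu$, where $-1\le a<\nu<b$. Let $k=2$, or let $k=1$ and $\nu=0$. There are laws $Q_t$ and $R_t$ on $\{a,b\}$ with $Q_0=R_0=P$, such that $q(t)=Q_t(b)$ and $r(t)=R_t(b)$ are locally Lipschitz, $r(t)\to0$ as $t\to\infty$, and:

- **(i)** $Q_t(y)\,e^{\theta\nu}/(1+\theta y)$ is nondecreasing in $t$, for $y\in\{a,b\}$;
- **(ii)** $\dot q(t)\,e^{\theta\nu+kt}$ is positive and nondecreasing;
- **(iii)** $R_t(y)\le Q_t(y)\,e^{-2t(y-\nu)}$, for $y\in\{a,b\}$;
- **(iv)** $-\dot r(t)\le\dot q(t)\,e^{2t(\nu+k)}$, for almost every $t$.

*Proof.* Put $\gamma=\nu-a$, $\beta=b-\nu$ and $p=P(b)=\gamma/(\gamma+\beta)$. Let $c$ be the point of $[a,b]$ closest to 0. For $y\in\{a,b,\nu\}$, write $y'=y-c$. Then $-1\le a'\le0\le b'$. If $\nu>0$, then $c\ge0$ and $\nu'>0$. If $\nu\le0$, then $-1\le c\le0$ and $\nu'\le0$. If $\nu=0$, then $c=0$.

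**The upward law.** The nonnegative masses $P(y)(1+\theta y')e^{-\theta\nu'}$ sum to $(1+\theta\nu')e^{-\theta\nu'}\le1$. Define $Q_t$ by adding the missing mass to $b$ when $\nu>0$, and to $a$ when $\nu\le0$. No mass is missing when $\nu=0$. Hence

$$1-q=(1-p)(1+\theta a')e^{-\theta\nu'}\quad\text{if }\nu\ge0,\qquad\quad q=p(1+\theta b')e^{-\theta\nu'}\quad\text{if }\nu\le0. \tag{4}$$

The quantity $Q_t(y)e^{\theta\nu'}/(1+\theta y')$ equals either $P(y)$ or

$$P(y)+\frac{e^{\theta\nu'}-1-\theta\nu'}{\theta}\cdot\frac{\theta}{1+\theta y'}.$$

Both fractions are nonnegative and nondecreasing in $\theta$, the first by convexity of its numerator. To obtain the expression in (i), we multiply by $e^{\theta c}(1+\theta y')/(1+\theta y)$. The logarithmic derivative of this factor in $\theta$ is

$$\int_{y'}^{y}\big(1-(1+\theta u)^{-2}\big)\,du .$$

The integral is nonnegative, because $0\le y'\le y$ when $c>0$, and $y\le y'\le0$ when $c<0$. This proves (i).

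**A reflection inequality.** We claim that

$$(1-q)e^{2t\gamma}+qe^{-2t\beta}\ge1. \tag{5}$$

Fix $t>0$ and let $\chi(u)=-\log\int_0^1e^{-2tuv}\,dv$. This function is concave, its derivative at 0 is $t$, and $1-e^{-2tu}=2tu\,e^{-\chi(u)}$. Inequality (5) is equivalent to $q\le\bar q$, where $\bar q$ is the gambler's-ruin probability

$$\bar q=\frac{1-e^{-2t\gamma}}{1-e^{-2t(\gamma+\beta)}}=p\,e^{\chi(\gamma+\beta)-\chi(\gamma)}.$$

Concavity gives $\chi(\gamma+\beta)-\chi(\beta)\le t\gamma$, so

$$1-\bar q=(1-p)\,e^{-2t\gamma+\chi(\gamma+\beta)-\chi(\beta)}\le(1-p)e^{-t\gamma}.$$

Suppose that $\nu\ge0$. Since $a'\in[-1,0]$, concavity of the logarithm gives $\log(1+\theta a')\ge ta'$. By (4), $1-q\ge(1-p)e^{ta'-t\nu'}=(1-p)e^{-t\gamma}$. Hence $q\le\bar q$.

Suppose that $\nu<0$, so that $a'<0$. Apply the case just proved to the mean-zero law on $\{a',w\}$, for any $w>0$. By the second formula in (4), this gives

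$$\log(1+\theta w)\le\chi(w-a')-\chi(-a').$$

The inequality also holds at $w=0$. Letting $w\downarrow0$ shows that the slope of $\chi$ at $-a'$ is at least $\theta$. By concavity, the slope is at least $\theta$ to the left of $-a'$ as well. Therefore

$$\begin{aligned}\chi(\gamma+\beta)-\chi(\gamma)&=[\chi(b'-a')-\chi(-a')]+[\chi(-a')-\chi(\nu'-a')]\\&\ge\log(1+\theta b')-\theta\nu'.\end{aligned}$$

By (4), we again have $q\le\bar q$. This proves (5).

**The downward law when $\nu>0$.** Here $k=2$. From (4),

$$\dot q=e^{-t}(1-q)\eta,\qquad\text{where}\quad\eta=\nu'-\frac{a'}{1+\theta a'}\ge\gamma .$$

Thus

$$\dot q\,e^{\theta\nu+2t}=(1-p)\cdot\frac{1+\theta a'}{1-\theta}\cdot\eta\cdot e^{\theta c}.$$

Each factor is positive and nondecreasing, which proves (ii).

Set $r=\max\{0,\,1-(1-q)e^{2t\gamma}\}$. It is eventually zero, since $1-q\ge(1-p)e^{-t\gamma}$. Property (iii) holds at $a$ by definition, and at $b$ by (5). Almost everywhere, $-\dot r$ is either zero or equal to

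$$\big(2\gamma(1-q)-\dot q\big)e^{2t\gamma}\le(2e^t-1)\,\dot q\,e^{2t\gamma}\le\dot q\,e^{2t(\gamma+1)}.$$

Since $\gamma\le\nu+1$, this proves (iv).

**The downward law when $\nu\le0$.** From (4),

$$\dot q=p\,(\beta+\theta b'|\nu'|)\,e^{-t-\theta\nu'},\qquad\text{so}\qquad\dot q\,e^{\theta\nu+kt}=p\,(\beta+\theta b'|\nu'|)\,e^{\theta c+(k-1)t}.$$

For both permitted values of $k$, we have $0\le-c\le k-1$. The last exponent is therefore nondecreasing, and (ii) follows.

Set $r=qe^{-2t\beta}$, which tends to zero. Property (iii) holds at $b$ by definition, and at $a$ by (5). Moreover, $\beta q/\dot q\le e^t(1+\theta b')\le e^{t(1+b')}$. Using $2u-1\le u^2$, we get

$$-\dot r=\Big(\frac{2\beta q}{\dot q}-1\Big)\dot q\,e^{-2t\beta}\le\dot q\,e^{2t(1+b'-\beta)}=\dot q\,e^{2t(\nu+1-c)}\le\dot q\,e^{2t(\nu+k)} .$$

This proves (iv). ∎

For a constant variable with value $\nu\ge-1$, we take $Q_t=R_t$ to be the point mass at $\nu$. Then (iii) is trivial, and (i) holds because $e^{\theta\nu}/(1+\theta\nu)$ is nondecreasing.

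**Lemma 8.** Let $y_1,\dots,y_N\ge-1$, with at least one of them equal to $-1$. Put $f(t)=\sum_i\log(1+\theta y_i)$ and $s=\sum_iy_i$. Suppose that $\sup_tf(t)\ge z^2/2$ for some $z>0$. If $h\ge0$ is nondecreasing and $e^fh$ is integrable, then

$$\int_0^\infty e^{f(t)}h(t)\,e^{-2st}\,dt\le\frac{\bar\Phi(z)}{\Phi(z)}\int_0^\infty e^{f(t)}h(t)\,dt .$$

*Proof.* Let $\rho_i=e^{-t}y_i/(1+\theta y_i)$. Then $\rho_i\ge-1$, $f'=\sum_i\rho_i$ and $\dot\rho_i=-\rho_i-\rho_i^2$. Hence

$$f''+f'=-\sum_i\rho_i^2<0,\qquad f'''+f''=2\sum_i\rho_i^2(1+\rho_i)\ge0. \tag{6}$$

We have $f(0)=0$, $f'(0)=s$, and $f(t)\to-\infty$ as $t\to\infty$. By (6), $e^tf'$ is strictly decreasing. So $f$ increases to a unique maximum $f^*=\zeta^2/2$ at some $t^*>0$, where $\zeta\ge z$, and decreases afterwards. Also $f''<0$ on $[0,t^*]$.

Define

$$\tau(t)=\zeta+\operatorname{sgn}(t-t^*)\sqrt{2(f^*-f(t))}.$$

This is a continuously differentiable bijection of $[0,\infty)$ with positive derivative. It satisfies $f=\zeta\tau-\tau^2/2$ and $\tau'(0)=s/\zeta$.

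We show that $\tau'$ is nonincreasing. Let $G=(f')^2+2f''\,(f^*-f)$. For $t\ne t^*$,

$$\frac d{dt}(\tau')^2=\frac{f'G}{2(f^*-f)^2},\qquad G'=2f'''\,(f^*-f).$$

By (6), $e^tf''$ is nondecreasing, so $J=\{t:f''(t)\le0\}$ is an interval containing $[0,t^*]$. On $J$ we have $f'''\ge0$, so $G$ is nondecreasing there. Moreover, $G(t^*)=0$, and $G\ge0$ outside $J$. Thus $G\le0$ before $t^*$ and $G\ge0$ after it. It follows that $f'G\le0$ everywhere, as required.

In particular, $\zeta\tau(t)\le st$, and $H=h/\tau'$ is nondecreasing as a function of $\tau$. Let $\omega=\bar\Phi(\zeta)/\Phi(\zeta)\in(0,1)$, and define $\tau_0$ by $e^{-2\zeta\tau_0}=\omega$. Changing variables gives

$$\begin{aligned}\int_0^\infty e^fh\,(e^{-2st}-\omega)\,dt&\le\int_0^\infty e^{\zeta\tau-\tau^2/2}(e^{-2\zeta\tau}-\omega)H(\tau)\,d\tau\\&\le H(\tau_0)\int_0^\infty e^{\zeta\tau-\tau^2/2}(e^{-2\zeta\tau}-\omega)\,d\tau\\&=H(\tau_0)\sqrt{2\pi}\,e^{\zeta^2/2}\big(\bar\Phi(\zeta)-\omega\Phi(\zeta)\big)=0.\end{aligned}$$

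The second inequality holds because $(e^{-2\zeta\tau}-\omega)(H(\tau)-H(\tau_0))\le0$. Finally, $\omega\le\bar\Phi(z)/\Phi(z)$. ∎

**Theorem 3 (restated).** Let $k=2$, or let $k=1$ and all the means be equal. Then $\mathbb P\{2\log W^*(\mu;X^{[k]})\ge z^2\}\le\bar\Phi(z)$ for every $z>0$.

*Proof.* Reduce to coins as in Section 4, which preserves every $\nu_i$. Let $P$ be the law of $Y$. Each appended zero multiplies the wealth by $1-\theta=e^{-t}$. The event in question is therefore

$$A=\Big\{y:\ \sup_{t\ge0}\ \min_j\ e^{-kt}\prod_{i\ne j}(1+\theta y_i)\ge e^{z^2/2}\Big\}.$$

This set is increasing. It does not contain the lowest outcome. Indeed, the coordinates of that outcome have a nonpositive sum, and they still do after the largest is deleted, so the wealth is at most 1.

**The two flows.** Let $Q_t$ and $R_t$ be the products of the laws given by Proposition 7. For a boundary edge $e=(j,y_{-j})$, put

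$$\phi_e^+(t)=\dot q_j(t)\prod_{i\ne j}Q^i_t(y_i),\qquad\phi^-_e(t)=-\dot r_j(t)\prod_{i\ne j}R^i_t(y_i).$$

As $t\to\infty$, the law $R_t$ concentrates on the lowest outcome, so $R_t(A)\to0$. Lemma 1 then gives

$$\sum_e\int_0^\infty\phi_e^+\,dt\le1-P(A),\qquad P(A)=\lim_{T\to\infty}\sum_e\int_0^T\phi_e^-\,dt. \tag{7}$$

**Comparison on one edge.** Fix $e=(j,y_{-j})$, and let

$$f(t)=-kt+\sum_{i\ne j}\log(1+\theta y_i),\qquad s=\sum_{i\ne j}y_i-k .$$

These are the quantities of Lemma 8 for the list $y_{-j}$ followed by $k$ copies of $-1$. The upper endpoint of $e$ lies in $A$, so $\sup f\ge z^2/2$.

Because $\sum_i\nu_i=0$, we can write $\phi_e^+=e^fh$, where

$$h(t)=\dot q_j(t)\,e^{\theta\nu_j+kt}\prod_{i\ne j}\frac{Q_t^i(y_i)\,e^{\theta\nu_i}}{1+\theta y_i}.$$

By (i) and (ii), $h$ is nonnegative and nondecreasing. By (iii), (iv), and $\sum_i\nu_i=0$ again,

$$\phi_e^-\le\phi_e^+\exp\Big(2t(\nu_j+k)-2t\sum_{i\ne j}(y_i-\nu_i)\Big)=\phi_e^+\,e^{-2st}.$$

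The function $\phi_e^+$ is integrable by (7). Lemma 8 thus yields, for every $T$,

$$\int_0^T\phi_e^-\,dt\le\frac{\bar\Phi(z)}{\Phi(z)}\int_0^\infty\phi_e^+\,dt .$$

Summing over the edges and using (7), we obtain $P(A)\,\Phi(z)\le(1-P(A))\,\bar\Phi(z)$. This is equivalent to $P(A)\le\bar\Phi(z)$. ∎

## Appendix B. Remaining Proofs

**Proof of Corollary 4.** If $\mu=0$, all observations vanish almost surely and $l_n=0$. Otherwise, since $W^*$ is nonincreasing in $m$, the event $l_n>\mu$ implies $W^*(\mu;X^{[2]})\ge e^{z^2/2}$. By Theorem 3, its probability is at most $\bar\Phi(z)=\delta/2$. The same argument applied to $1-X$ handles $u_n$.

To prove (3), let $m$ be its middle expression. If $m\le0$, then $l_n\ge m$ trivially. Otherwise $\tilde\mu>0$, and $\tilde V>0$ because $X^{[2]}$ contains a zero. Put

$$d=\tilde\mu-m,\qquad\lambda=\frac z{\sqrt{\tilde V}+z\tilde\mu},\qquad\ell=\frac\lambda{1-\lambda d}.$$

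Since $\lambda\tilde\mu<1$, we have $0<\ell<1/m$. Also,

$$1+\ell(x-m)=\frac{1+\lambda(x-\tilde\mu)}{1-\lambda d}.$$

We use $-\log(1-\lambda d)\ge\lambda d$, together with $\log(1+u)\ge u-u^2/(2(1-\lambda\tilde\mu))$ for $u\ge-\lambda\tilde\mu$. Summing over the $n+1$ entries of $X^{[2]}$ gives

$$\log W^*(m;X^{[2]})\ge(n+1)\lambda d-\frac{\lambda^2\tilde V}{2(1-\lambda\tilde\mu)}=\lambda\Big(z\sqrt{\tilde V}+\frac{\tilde\mu z^2}2-\frac{z\sqrt{\tilde V}}2\Big)=\frac{z^2}2 .$$

Hence $l_n\ge m$.

For the second inequality in (3), note that $\tilde\mu\le1$ and

$$\tilde\mu=\bar X-\frac{\bar X+\max_iX_i}{n+1}\ge\bar X-\frac2{n+1}.$$

Centering $X^{[2]}$ at $\bar X$ instead of $\tilde\mu$ can only increase the sum of squares, so $\tilde V\le V+2\bar X^2\le V+2$. This proves (3). Finally, the event in (2) implies $l_n>\mu$ when $\delta=2\bar\Phi(z)$. ∎

**Proof of Proposition 6.** Let the $X_i$ be fair coin tosses, put $S_i=\sum_{j\le i}(X_j-\frac12)$, and fix $c'>\max\{c,0\}$. Let $\kappa$ be the first index with $S_\kappa\ge c'\sqrt n/2$, or $\infty$ if there is none. Use the filtration that reveals the whole sample at time $\kappa$:

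$$\mathcal F_i=\sigma\big(X_1,\dots,X_i,\ \mathbf 1_{\{\kappa\le i\}}(X_1,\dots,X_n)\big).$$

The conditional mean $\mathbb E[X_i\mid\mathcal F_{i-1}]$ equals $1/2$ on $\{\kappa\ge i\}$, and equals $X_i$ otherwise. Its average over $i$ is therefore $\bar X-S_{\kappa\wedge n}/n$. On $\{\kappa\le n\}$, this average is at most $\bar X-c'/(2\sqrt n)$.

By the reflection principle [5, Chapter III] and the central limit theorem, $\mathbb P\{\kappa\le n\}\to2\bar\Phi(c')$. By assumption, $l_n>\bar X-c'/(2\sqrt n)$ with probability tending to one. Validity thus forces $2\bar\Phi(c')\le\delta$. Letting $c'\downarrow\max\{c,0\}$ gives $\max\{c,0\}\ge z_{\delta/2}>0$, and hence $c\ge z_{\delta/2}$. ∎
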